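# The Expanded Dimension and the Exact Limit of Efficient Offline Policy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Qi and Wong (2021) showed that projected state-action balancing weights estimate a policy value from $N$ transitions with the semiparametric variance $\sigma^2/N$, provided that the number $K$ of balanced functions grows slowly. We determine how far this conclusion extends under linear Gaussian dynamics. The answer depends on a number $D\ge K$ that compares the unprojected balancing functions with their projections. If $D/N\to\tau<1$, the local asymptotic minimax variance is exactly $\sigma^2/(N-D)$, and projected balancing attains it. If $\tau\ge1$, no estimator has error $O_p(\sigma/\sqrt N)$ locally uniformly. Even with good overlap and fast mixing, $D$ can be about $K/(1-\gamma^2)$, where $\gamma$ is the discount factor. We also obtain the exact limiting coverage of the usual confidence interval.

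## 1 Introduction

Offline policy evaluation (OPE) uses logged transitions to estimate the value of a target policy. In applications such as mobile health, the state can be rich and the discount factor close to one. It is therefore important to know how much data is needed before efficiency theory applies.

Wang, Qi and Wong (2021), henceforth WQW, estimate the value by a weighted average of rewards. The natural balancing functions $\Psi$ involve the next state, which they call an *expanded dimension*. They balance estimates of the conditional expectations $L$ instead, and prove that the resulting estimator is efficient. Their error bounds require at least $K=o\{N\psi(K)^2\}$, where $\psi(K)$ is the least eigenvalue of $\mathbb E LL^\top$. They also propose a well-posedness constant $\chi$ as a measure of difficulty, and leave open the under-coverage of their confidence intervals.

We show that the expanded dimension can be measured by
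$$
D=\operatorname{tr}\{(\mathbb E LL^\top)^{-1}\,\mathbb E\Psi\Psi^\top\},
$$
and that every estimator loses the equivalent of $D$ observations. In the model studied here, the growth condition for efficiency can thus be relaxed to $D=o(N)$ and no further. The lower bound holds around every instance satisfying our assumptions, with the exact constant. It also shows that two problems with the same $\chi$, ratio function and efficiency bound can lie on opposite sides of the threshold for root-$N$ estimation.

The main step is to construct a prior under which the *estimated* balancing weights are, approximately, a posterior mean. The estimation error of the weighted estimator then becomes the score of a one-dimensional mixture model. That model plays the role of the least favorable submodel of Stein (1956).

Section 2 gives the model and reviews earlier results. Section 3 defines the estimator and $D$, and Section 4 states the results. All proofs are in the Supplement.

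## 2 Offline Policy Evaluation with Linear Gaussian Dynamics

### 2.1 Preliminary and Notations

The model is a $d$-dimensional version of the simulation design of WQW. States lie in $\mathbb R^d$, actions are binary, and the target policy $\pi$ always takes action 1. Put $K=d+1$ and $B(s)=(1,s^\top)^\top$. Under action 1,
$$
B(S_{t+1})=MB(S_t)+G\eta_t,\qquad R_t=r^\top B(S_t)+g^\top\eta_t, \tag{1}
$$
where $\eta_t\sim N(0,I_K)$ is independent of the past. The first row of $M$ is $(1,0,\dots,0)$, and that of $G$ is zero. The reward may be correlated with the next state or be a function of it. The law under action 0 is arbitrary.

For a known reference distribution $\mathbb G$, define
$$
l=(1-\gamma)\mathbb E_{\mathbb G}B(S_0),\qquad \Psi_t=B(S_t)-\gamma B(S_{t+1}),\qquad L(s)=(I-\gamma M)B(s).
$$
If $\gamma M$ has spectral radius below one, then $Q^\pi(s,1)=\beta^\top B(s)$ with $\beta=(I-\gamma M)^{-\top}r$. The policy value is $\mathcal V=l^\top\beta$. We assume that the temporal difference error $R_t-\beta^\top\Psi_t$ has variance $\sigma_e^2>0$.

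The data are $n$ independent trajectories of length $T$. Sums over $i$ run over the treated transitions, and $B_i=B(S_i)$. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. All model quantities, including $\gamma$, may vary with the sample size.

### 2.2 Existing Results

The closest earlier results fall into three groups.

The first identifies the first-order variance through efficiency or local minimax bounds (Kallus and Uehara, 2022; Khamaru et al., 2021; Li, Lan and Pananjady, 2023). The constants are exact when the model is fixed as $N\to\infty$.

The second gives finite-sample bounds for linear OPE, up to constant or logarithmic factors (Duan and Wang, 2020; Perdomo et al., 2023; Amortila et al., 2026). For example, the upper bound of Duan and Wang requires $N\gtrsim KH^3$ at horizon $H$. Their lower bound uses neighborhoods of radius of order $\sqrt{K/N}$, as ours does, but captures only the first-order term.

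The third lets dimension and sample size grow together. Mourtada (2022) proves exact minimaxity of least squares over an unbounded coefficient space, and Lu (2026) studies linear functionals in proportional-dimensional regression. Jain, Braun and Imaizumi (2026) treat high-dimensional one-step OPE. Brellmann et al. (2024) compute the Bellman error of least-squares temporal difference learning (LSTD) with random features.

To our knowledge, the variance $\sigma^2/(N-D)$, its optimality among all estimators, and the threshold $N=D$ are new for $\gamma>0$.

## 3 Projected Balancing and the Expanded Dimension

### 3.1 Projected State-action Balancing Weights

Let $\hat\Gamma=N^{-1}\sum_iB_iB_i^\top$, where $N$ is the actual or nominal number of treated transitions, as specified in Assumption 1 below. We use the WQW estimator with quadratic dispersion, exact balance and least-squares projection on $B$. Thus
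$$
\hat L(s)=\Big(N^{-1}\sum_i\Psi_iB_i^\top\Big)\hat\Gamma^{-1}B(s),
$$
and the weights minimize $\sum_i(\omega_i-1)^2$ subject to $N^{-1}\sum_i\omega_i\hat L(S_i)=l$. Since $B$ contains the constant function,
$$
\hat\omega_i=B_i^\top\Big(N^{-1}\sum_j\Psi_jB_j^\top\Big)^{-1}l,\qquad \hat{\mathcal V}=N^{-1}\sum_i\hat\omega_iR_i. \tag{2}
$$
We set the weights to zero if the matrix is singular. As is well known for linear features, $\hat{\mathcal V}=l^\top\hat\beta$, where $\hat\beta$ is the LSTD estimator of Bradtke and Barto (1996).

### 3.2 Expanded Dimension

Let $\Gamma$ be the population counterpart of $\hat\Gamma$. We change basis so that $\Gamma=I$, which for Gaussian states means standardizing the state. Define
$$
C(z)=z(I-zM)^{-1}G,\qquad C=C(\gamma),\qquad \alpha=(I-\gamma M)^{-1}l.
$$
The expanded dimension and the first-order variance are
$$
D=\operatorname{tr}\{(\mathbb ELL^\top)^{-1}\mathbb E\Psi\Psi^\top\}=K+\|C\|_F^2,\qquad \sigma^2=\sigma_e^2\|\alpha\|^2.
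$$
We have $D=K$ exactly when $\gamma=0$ or the transitions under action 1 are deterministic.

The function $\omega_K=\alpha^\top B$ is the projection of the ratio function on the span of $B$, normalized to the treated sample. When the ratio function lies in this span, $\sigma^2/N$ is the efficiency bound in Theorem 6 of WQW.

## 4 Theoretical Results

Call (1) the central model. Its neighborhood $\mathcal N_\epsilon$ consists of the models $P$ that satisfy (1) with $\eta_t\sim N(\Delta B(S_t),\Xi)$ given the past, where
$$
\max\{\|\Delta\|_F,\ \|\Xi-I\|_F,\ \|\Gamma'-I\|_F\}\le\epsilon\sqrt{K/N}.
$$
The matrix $\Gamma'$ is specified in Assumption 1. Each such $P$ is again a linear Gaussian model, with value $\mathcal V_P$. Throughout, $0<\epsilon\le\epsilon_0=1/(2\sqrt{c_0})$, with $c_0$ as in Assumption 2.

**Assumption 1.** One of the following holds.

(a) $T=1$, and we condition on the actions. There are $N$ treated transitions, with i.i.d. Gaussian states. Under $P$, the states are Gaussian with $\mathbb E BB^\top=\Gamma'$. The law of the untreated transitions is held fixed.

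(b) $n$ and $T$ are arbitrary, and $\Xi=\Gamma'=I$. The initial law, behavior policy and law under action 0 are held fixed. There are integers $N$ with $K=o(N)$ and numbers $\delta_N\to0$ such that $\|\hat\Gamma-I\|\le\delta_N$ with probability tending to one, uniformly on $\mathcal N_{\epsilon_0}$.

**Assumption 2.** $K\to\infty$, $D/N\to\tau$, and $\gamma M$ has spectral radius below one. For a constant $c_0\ge1$,
$$
K\Big\{1+\sup_{z\in\mathbb C,\,|z|\le\gamma}\|C(z)\|^2\Big\}\le c_0N.
$$

Assumption 1(a) allows $K$ proportional to $N$, with the initial law and behavior policy unknown. Assumption 1(b) allows a single trajectory and does not require stationarity. Assumption 2 prevents a few directions from carrying a share of $D$ comparable to $N$. Section 4.4 verifies both assumptions in an example.

Below, $\zeta$ denotes a standard normal variable.

### 4.1 Limiting Distribution of the Weighted Estimator

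**Theorem 1.** *Suppose Assumptions 1 and 2 hold with $\tau<1$. In case (b), suppose also that $K\delta_N\to0$. Under the central model,*
$$
\frac{\sqrt{N-D}}{\sigma}(\hat{\mathcal V}-\mathcal V)\xrightarrow{d}N(0,1),\qquad
\frac1{N\|\alpha\|^2}\sum_i\{\hat\omega_i-\omega_K(S_i)\}^2\xrightarrow{p}\frac{\tau}{1-\tau}.
$$
*Moreover, for every bounded continuous $\ell$,*
$$
\lim_{\epsilon\downarrow0}\limsup_{N\to\infty}\sup_{P\in\mathcal N_\epsilon}\mathbb E_P\,\ell\Big(\frac{\sqrt{N-D}}{\sigma}|\hat{\mathcal V}-\mathcal V_P|\Big)=\mathbb E\ell(|\zeta|).
$$

For $\tau>0$ the weights are inconsistent, yet the value estimator is still centered and normal. The inflation factor $1+\tau+\tau^2+\cdots$ resembles the variance expansions for higher-order influence functions (Robins et al., 2008). The next theorem shows that no term of this series can be removed.

### 4.2 The Exact Lower Bound

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and fix any $\epsilon\in(0,\epsilon_0]$. The infima below are over all estimators, which may be randomized and may know the central model.*

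*(i) If $\tau<1$, then for every continuous nondecreasing $\ell:[0,\infty)\to[0,\infty)$,*
$$
\liminf_{N\to\infty}\inf_{\tilde{\mathcal V}}\sup_{P\in\mathcal N_\epsilon}\mathbb E_P\,\ell\Big(\frac{\sqrt{N-D}}{\sigma}|\tilde{\mathcal V}-\mathcal V_P|\Big)\ge\mathbb E\ell(|\zeta|).
$$

*(ii) If $\tau\ge1$, then for every $c<\infty$,*
$$
\inf_{\tilde{\mathcal V}}\sup_{P\in\mathcal N_\epsilon}P\big(\sqrt N\,|\tilde{\mathcal V}-\mathcal V_P|>c\sigma\big)\longrightarrow1.
$$

Under the conditions of Theorem 1, projected balancing is therefore locally asymptotically minimax. Regularization, approximate balance, augmentation and cross-fitting cannot lower its constant. The classical Hájek–Le Cam bound misses the factor $1/(1-\tau)$ because it uses only perturbations of size $N^{-1/2}$.

### 4.3 Coverage of the Confidence Interval

WQW use the interval $\hat{\mathcal V}\pm z\hat\sigma/\sqrt N$, where $z$ is a normal quantile and
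$$
\hat\sigma^2=N^{-1}\sum_i\hat\omega_i^2(R_i-\hat\beta^\top\Psi_i)^2.
$$
In their experiments they enlarge it by a factor of 1.2.

**Theorem 3.** *Suppose Assumptions 1(a) and 2 hold with $\tau<1$ and $K/N\to\kappa$. Under the central model,*
$$
\sqrt N(\hat{\mathcal V}-\mathcal V)/\hat\sigma\xrightarrow{d}N\big(0,(1-\tau)/(1-\kappa)^2\big).
$$

The correct multiplier in this model is $\sqrt{1-\tau}/(1-\kappa)$. The unadjusted interval under-covers exactly when $\tau<2\kappa-\kappa^2$, and no fixed multiplier is valid in all cases. At $\gamma=0$ this is the familiar bias of the sandwich variance with many regressors (Cattaneo, Jansson and Newey, 2018).

### 4.4 The Discount Factor and Well-posedness

**Proposition 1.** *Suppose the target dynamics preserve the second moments of the data, that is, $MM^\top+GG^\top=I$. Then*
$$
\sup_{|z|\le\gamma}\|C(z)\|^2\le\frac{\gamma^2}{1-\gamma^2},\qquad D\le1+\frac d{1-\gamma^2}.
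$$

The following example attains the bound. Let $\rho\in[0,1)$.

- Action 1 moves $s$ to $N(\rho s,(1-\rho^2)I)$, and action 0 moves it to $N(0,I)$.
- The behavior policy tosses a fair coin.
- The initial and reference distributions are $N(0,I)$.
- Rewards in the central model are independent $N(0,1)$ variables.

The behavior chain regenerates with probability $1/2$ at each step. Its expanded dimension is
$$
D=K+\frac{d\gamma^2(1-\rho^2)}{(1-\gamma\rho)^2},
$$
which equals $K$ at $\rho=0$ and $1+d/(1-\gamma^2)$ at $\rho=\gamma$.

Recall that the constant of WQW is $\chi=(1-\gamma)^2\|(I-\gamma\mathcal P^\pi)^{-1}\|^2$. Here $\mathcal P^\pi$ is the target transition operator on $L^2$ of the data distribution.

**Corollary 1.** *In this example, the ratio function is $2\cdot\mathbb 1\{a=1\}$, $\sigma^2=1$, and $\chi\in[1,2]$ does not depend on $\rho$. Let $N=\lfloor nT/2\rfloor$, and suppose that*
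$$
d\to\infty,\qquad d\log^2N=o(N),\qquad \frac d{N(1-\gamma^2)}\to\tau<\infty.
$$
*Then Assumptions 1(b) and 2 hold, with $D/N\to0$ for $\rho=0$ and $D/N\to\tau$ for $\rho=\gamma$. If $d^3\log^2N=o(N)$, then also $K\delta_N\to0$.*

Taking $\tau\ge1$ and $d^3\log^2N=o(N)$ gives two central models with identical $\chi$, ratio function and efficiency bound. Around the first, (2) is efficient. Around the second, no estimator is root-$N$ consistent, although $K/N\to0$. This holds for every division of the sample into $n$ and $T$.

For $\rho=\gamma$, efficiency requires $N\gg d/(1-\gamma)$. In comparison, the condition $K=o\{N\psi(K)^2\}$ asks for $N\gg d/(1-\gamma)^4$. When $T=1$, Assumption 1(a) gives matching bounds without the growth restrictions involving $\log N$, so $\gamma$ may then be fixed.

**Scope.** Like the simulation design of WQW, our model has unbounded features and rewards, so it does not literally satisfy their boundedness assumptions. For $T>1$, attainment is proved only when $K\delta_N\to0$, and neither bound covers $K\asymp N$. We do not determine the rate when $\tau\ge1$.

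# Supplement

Rotate $\eta$ so that the central temporal difference error is $\sigma_e\xi_i$, where $\xi_i=\mathbf e^\top\eta_i$ and $\mathbf e$ is the last coordinate vector. Dividing $l$ by $\|\alpha\|$ rescales values, estimates and $\sigma$ alike. We may therefore take $\|\alpha\|=1$ and $\sigma=\sigma_e$.

Under every $P\in\mathcal N_\epsilon$,
$$
R_i=\beta^\top\Psi_i+\sigma\xi_i,\qquad (I-\gamma M)^{-1}\Psi_i=B_i-C\eta_i.
$$
Put $\hat H=N^{-1}\sum_i(B_i-C\eta_i)B_i^\top$ and $\hat a=\hat H^{-1}\alpha$. Then (2) gives
$$
\hat\omega_i=\hat a^\top B_i,\qquad \hat{\mathcal V}-\mathcal V=\sigma N^{-1}\sum_i\hat\omega_i\xi_i. \tag{S1}
$$

Let $\Phi$ have rows $B_i^\top$. *Design (R)* is that of Assumption 1(a). In *design (F)*, $\Phi$ is deterministic, $\Phi^\top\Phi=NI$, $K=o(N)$, and the $\eta_i\sim N(\Delta B_i,I)$ are independent.

We write "w.h.p." for "with probability tending to one". Statements proved for all admissible sequences hold uniformly. The random matrix facts that we need are collected in Lemma S4, at the end.

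## S1 Proofs for Section 4.1

**Lemma S1.** *Consider the central model in design (R) or (F). Suppose $K\to\infty$, $K\|C\|^2\le c_1N$ and $D\le c_2N$ with $c_2<1$. Then $\|\hat\Gamma\|$, $\|\hat H\|$ and $\|\hat H^{-1}\|$ are w.h.p. bounded by a constant depending only on $c_1,c_2$. For deterministic unit vectors $u$,*
$$
\hat a^\top\hat\Gamma\hat a=\frac N{N-D}+o_p(1),\qquad u^\top\hat\Gamma\hat a=u^\top\alpha+o_p(1),\qquad \frac{\sqrt{N-D}}N\sum_i\hat\omega_i\xi_i\xrightarrow{d}N(0,1).
$$

*Proof.* Let $\Lambda=(\Phi^\top\Phi)^{1/2}$. We first claim that the eigenvalues of $\hat\Gamma$ are w.h.p. bounded away from $0$ and $\infty$, and that for deterministic matrices $A$,
$$
\|\Lambda^{-1}A\|_F^2=\{1+o_p(1)\}\|A\|_F^2/(N-K). \tag{S2}
$$
This is immediate in design (F).

In design (R), let $X$ be an $N\times K$ standard Gaussian matrix. By rotation invariance, $\Phi^\top\Phi$ is distributed as the Gram matrix of $X$ after its first column is rescaled to length $\sqrt N$. The rescaling factor is $1+o_p(1)$. The singular values of $X$ lie between $\sqrt N-\sqrt K-O_p(1)$ and $\sqrt N+\sqrt K+O_p(1)$. For each nonzero column $a$ of $A$, we have $\|a\|^2/\{a^\top(X^\top X)^{-1}a\}\sim\chi^2_{N-K+1}$. Since $(N-K)/\chi^2_{N-K+1}\to1$ in $L^1$, summing over columns proves the claim.

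Now $W=\sum_i\eta_iB_i^\top\Lambda^{-1}$ is a standard Gaussian matrix independent of $\Phi$. With $F=\Lambda^{-1}C$ and $y=(I-FW)^{-1}\Lambda^{-1}\alpha$,
$$
N\hat H=\Lambda(I-FW)\Lambda,\quad \hat a^\top\hat\Gamma\hat a=N\|y\|^2,\quad \hat\Gamma\hat a=\Lambda y,\quad N^{-1}\sum_i\hat\omega_i\xi_i=\mathbf e^\top Wy.
$$
We have $\|F\|^2=O(1/K)$ w.h.p. By (S2),
$$
1-\|F\|_F^2=\frac{N-D}{N-K}+o_p(1),\qquad \|\Lambda^{-1}\alpha\|^2=\frac{1+o_p(1)}{N-K}.
$$
Apply Lemma S4 conditionally on $\Phi$, and use $\|W\|\le3\sqrt K$ w.h.p. ∎

**Lemma S2.** *Under Assumption 2, every $P\in\mathcal N_\epsilon$ has a finite value, and*
$$
\mathcal V_P-\mathcal V=\sigma\,\mathbf e^\top\Delta\alpha_P,\qquad \alpha_P=(I-C\Delta)^{-1}\alpha. \tag{S3}
$$
*The counterparts of $C,D,\sigma$ for $P$ satisfy*
$$
K\|C_P\|^2=O(N),\qquad D_P=D+O(\epsilon N),\qquad \sigma_P=\sigma\{1+O(\epsilon)\}.
$$
*If $\tau<1$ and $\epsilon$ is small enough, the following hold in designs (R) and (F), uniformly in $P\in\mathcal N_\epsilon$ and deterministic unit $u$:*
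$$
\begin{gathered}
\max(\|\hat\Gamma\|,\|\hat H\|,\|\hat H^{-1}\|)\le c_3\ \text{ w.h.p.},\\
\hat a^\top\hat\Gamma\hat a=\frac N{N-D}+O(\epsilon)+o_p(1),\qquad u^\top\hat\Gamma\hat a=u^\top\alpha_P+o_p(1).
\end{gathered}\tag{S4}
$$
*The constants depend only on $c_0$ and $\tau$. Display (S4) remains true if $C$ is replaced by $C^\circ=C(I-\mathbf e\mathbf e^\top)$ in the definitions of $\hat H$, $\hat a$ and $\alpha_P$.*

*Proof.* The transition matrix of $P$ is $M_P=M+G\Delta$, and
$$
I-zM_P=(I-zM)\{I-C(z)\Delta\}.
$$
For $|z|\le\gamma$, we have $\|C(z)\Delta\|\le\epsilon\sqrt{c_0}\le1/2$. Hence $\gamma M_P$ has spectral radius below one.

Under the target policy, the normalized discounted mean of $B(S_t)$ is $(I-\gamma M_P)^{-1}l=\alpha_P$. That of $\Psi_t$ telescopes to $l$. This gives (S3).

Let $O$ be the inverse Cholesky factor of $\Gamma'$, whose singular values are $1+O(\epsilon)$. In its own standardized basis $OB$, the model $P$ has $C_P=O(I-C\Delta)^{-1}C\Xi^{1/2}$, with $O\alpha_P$ in place of $\alpha$. Its temporal difference error is $\sigma\mathbf e^\top(I-\Delta C)^{-1}(\eta-\Delta B)$. Indeed, this expression has conditional mean zero and differs from $\sigma\xi$ by a linear function of $B-C\eta$. The bounds on $C_P,D_P,\sigma_P$ follow.

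In that basis, $\hat H$ becomes $O(I-C\Delta)^{-1}\hat HO^\top$ and $\hat a$ becomes $O^{-\top}\hat a$. Lemma S1 now gives (S4). The same argument applies to $C^\circ$, since $\|C^\circ\|\le\|C\|$ and $0\le\|C\|_F^2-\|C^\circ\|_F^2\le\|C\|^2=o(N)$. ∎

The next lemma completes the quadratic variation to a constant, a standard device in martingale limit theory.

**Lemma S3.** *Suppose Assumption 1(b) holds, and let $N'\ge(1+\delta_N)N$ be an integer. There is an experiment equivalent to design (F) with sample size $N'$ that contains the observed data w.h.p., uniformly on $\mathcal N_{\epsilon_0}$.*

*Proof.* Generate the trajectories one after another, revealing each $\eta_i$. Stop before any treated transition that would violate $\sum_iB_iB_i^\top\preceq N'I$. W.h.p. there is no such transition. Then append $K$ artificial observations $\eta\sim N(\Delta b,I)$, whose regressors $b$ are the columns of $(N'I-\sum_iB_iB_i^\top)^{1/2}$.

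The total Gram matrix is exactly $N'I$. Let $\mathsf S$ be the sum of $\eta_iB_i^\top$ over real and artificial observations. The likelihood ratio of $\Delta$ against $0$ is
$$
\exp\{\operatorname{tr}(\Delta^\top\mathsf S)-N'\|\Delta\|_F^2/2\}.
$$
It integrates to one for every matrix $\Delta$. Hence $\mathsf S$ is sufficient, and under $\Delta$ it is distributed as $N'\Delta+\sqrt{N'}W$ with $W$ standard Gaussian. The same is true in design (F). ∎

**Proof of Theorem 1.** In case (a), the first two claims follow from (S1), Lemma S1 and $\alpha^\top\hat\Gamma\alpha\to1$ in probability.

In case (b), we may assume $\delta_N\ge1/N$. Use Lemma S3 with $N'=\lceil(1+\delta_N)N\rceil$. The artificial part of $\mathsf S$ has operator norm $O_p(\sqrt{KN\delta_N})$. Hence $\hat H$ and $\hat a$ differ from their completed versions by $O_p(\sqrt{\delta_N})$. The vector $N^{-1/2}\sum_i\xi_iB_i$ has norm $O_p(\sqrt K)$, and differs from its completed version by $O_p(\sqrt{K\delta_N})$. The normalized errors in (S1) therefore differ by $O_p(\sqrt{K\delta_N})=o_p(1)$. Lemma S1 for design (F) gives both claims.

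The same arguments apply to any sequence $P\in\mathcal N_\epsilon$ when $\epsilon$ is small, with $D_P$ and $\sigma_P$ in place of $D$ and $\sigma$. Lemma S2 then gives the last claim. ∎

## S2 Proof for Section 4.2

**Proof of Theorem 2(i).** By monotone approximation, we may take $\ell$ bounded and Lipschitz. We reveal the $\eta_i$ to the estimator. By Lemma S3, it suffices to treat designs (R) and (F).

Fix $t_0\ge1$ and a small $\nu>0$. Shrinking the neighborhood only lowers the minimax risk, so we may assume that $\epsilon\le\nu$ and that (S4) holds. Put $\mathcal I=N/(N-D)$.

Write $\eta_i=(Y_i^\top,\xi_i)^\top$, $U_i=(B_i^\top,Y_i^\top)^\top\in\mathbb R^{2d+1}$ and $\mathcal U=(U_i)_{i\le N}$. In this proof, $\hat H$ and $\hat a$ are defined with $C^\circ$, so they depend only on $\mathcal U$.

*Step 1: polynomial approximation of the weights.* In design (R), let
$$
Z=(NK)^{-1/2}\sum_i(U_iU_i^\top-I).
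$$
In design (F), use the same matrix with its two diagonal blocks set to zero. Standard norm bounds for Gaussian matrices give $\|Z\|\le c_4$ w.h.p., uniformly on $\mathcal N_\epsilon$.

If $C_1$ consists of the first $d$ columns of $C$, then
$$
\hat H=I+\sqrt{K/N}\,[I,\,-C_1]\,Z\,[I,\,0]^\top.
$$
By Assumption 2, the coefficients of this affine function of $Z$ have bounded norms. On the event in the first line of (S4),
$$
\hat a=c_3^{-2}\sum_{j\ge0}(I-c_3^{-2}\hat H^\top\hat H)^j\hat H^\top\alpha,
$$
and the series converges at a fixed geometric rate. Truncating and expanding it shows that, w.h.p., $\hat a$ is within $\nu$ of
$$
a_0+\sum_w A_w\,(ZA_{w,k_w})\cdots(ZA_{w,2})\,Zv_w. \tag{S5}
$$
The word $w$ contains $k_w\ge1$ factors $Z$. The number and lengths of the words do not depend on $N$. The vectors $a_0,v_w$ and matrices $A_w,A_{w,j}$ are deterministic, with norms bounded uniformly in $N$.

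*Step 2: a prior that makes (S5) a posterior mean.* We encode (S5) by a block matrix, in the spirit of the linearization of Haagerup and Thorbjørnsen (2005). Introduce vectors $x_{w,j}\in\mathbb R^{2d+1}$ for $j\le k_w$. Stack these $m=\sum_wk_w$ blocks into a vector $x$, and define
$$
\mathcal E(x,Z)=\sum_w\Big\{x_{w,1}^\top Zv_w+\sum_{j=2}^{k_w}x_{w,j}^\top ZA_{w,j}x_{w,j-1}\Big\}
=b_Z^\top x+\tfrac12x^\top J_Zx.
$$
The vector $b_Z$ is supported on the first block of each word. The symmetric matrix $J_Z$ links only neighboring blocks of the same word.

Let $\lambda>0$ be a small constant. For $\|x\|^2\le8m$, let $P_x$ have density
$$
\exp\{\lambda K\mathcal E(x,Z)\}/c(x)
$$
with respect to the central law of $\mathcal U$, where $c(x)$ is the normalizing constant.

We can write $\mathcal E(x,Z)=\operatorname{tr}(\Theta_xZ)$ with $\Theta_x$ symmetric and $\|\Theta_x\|_F=O(1)$. In design (F), we take its diagonal blocks to be zero. Thus $P_x$ tilts each observation by $\exp(\lambda\sqrt{K/N}\,U_i^\top\Theta_xU_i)$. The observations remain independent and Gaussian. Their regression coefficients, residual covariance and state second moments move by $O(\lambda\sqrt{K/N})$ in Frobenius norm. In design (F), only the regression coefficients move.

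For small $\lambda$, adjoining independent standard normal $\xi_i$ therefore gives a model in $\mathcal N_{\epsilon/2}$. Its matrix $\Delta_x$ has last row zero.

Give $x$ the prior density proportional to
$$
c(x)\exp(-K\|x\|^2/2)\,\mathbb 1\{\|x\|^2\le8m\}.
$$
The factor $c(x)$ cancels in Bayes' formula. On $\{\|Z\|\le c_4\}$, we have $\lambda\|J_Z\|\le1/2$ for small $\lambda$. The posterior is then the restriction to the ball of
$$
N\big(\bar x,\ K^{-1}(I-\lambda J_Z)^{-1}\big),\qquad \bar x=\lambda(I-\lambda J_Z)^{-1}b_Z.
$$
This Gaussian law has dimension at most $2mK$, covariance at most $2I/K$, and mean of norm $O(\lambda)$. For small $\lambda$, the ball has probability $1-o(1)$ under it. The restriction is thus negligible in total variation.

In the Neumann series for $\bar x$, the last block of $w$ is first reached after $k_w-1$ multiplications by $J_Z$. Hence
$$
\bar x_{w,k_w}=\lambda^{k_w}(ZA_{w,k_w})\cdots(ZA_{w,2})Zv_w+O(\lambda^{k_w+1}).
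$$
Define
$$
h(x)=a_0+\sum_w\lambda^{-k_w}A_wx_{w,k_w},\qquad \bar h=h(\bar x).
$$
Now fix $\lambda$, independently of $N$, so small that all the preceding requirements hold and
$$
\|\bar h-\hat a\|\le2\nu\quad\text{w.h.p.} \tag{S6}
$$

The map $h$ is affine, with coefficients bounded uniformly in $N$, and the Gaussian covariance above is $O(1/K)$. If $x,x'$ are independent posterior draws given $\mathcal U$, it follows that
$$
\{h(x)-\bar h\}^\top\hat\Gamma\hat a=o_p(1),\qquad \{h(x)-\bar h\}^\top\hat\Gamma\{h(x')-\bar h\}=o_p(1). \tag{S7}
$$

*Step 3: a one-dimensional submodel.* For $|t|\le t_0$, define $P_{x,t}$ by drawing $\mathcal U\sim P_x$ and then drawing independent
$$
\xi_i\sim N\big(tN^{-1/2}h(x)^\top B_i,\,1\big).
$$
This model has $\Delta=\Delta_x+tN^{-1/2}\mathbf e\,h(x)^\top$. Since $h$ is bounded on the ball and $K\to\infty$, it lies in $\mathcal N_\epsilon$ for large $N$. The joint law of $(x,\mathcal U)$ does not depend on $t$.

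Put $\alpha_x=(I-C\Delta_x)^{-1}\alpha$, and note that $C\Delta_x=C^\circ\Delta_x$. By (S3) and $\|C\|/\sqrt N\to0$,
$$
\sqrt N(\mathcal V_{P_{x,t}}-\mathcal V)/\sigma=t\,h(x)^\top\alpha_x+o(1),
$$
uniformly in $x$ and $t$.

We evaluate the slope by conditioning in both orders. Given $x$, the vector $h(x)$ is deterministic, so (S4) applies. Given $\mathcal U$, the vector $x$ is a posterior draw, so (S7) applies. Together with (S6), these give
$$
h(x)^\top\alpha_x=h(x)^\top\hat\Gamma\hat a+o_p(1)=\bar h^\top\hat\Gamma\hat a+o_p(1)=\mathcal I+O(\nu)+o_p(1). \tag{S8}
$$
By (S4) and (S6), we also have
$$
\hat{\mathcal I}:=\bar h^\top\hat\Gamma\bar h=\mathcal I+O(\nu)+o_p(1). \tag{S9}
$$
The constants in both $O(\nu)$ terms depend only on $c_0$ and $\tau$.

*Step 4: reduction to a normal mean.* Average $P_{x,t}$ over the prior. Given $\mathcal U$, the vector $(\xi_i)$ is then a posterior mixture of the laws $N(tN^{-1/2}\Phi h(x),I)$. Its chi-square divergence from $N(tN^{-1/2}\Phi\bar h,I)$ is
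$$
\mathbb E\Big[\exp\big(t^2\{h(x)-\bar h\}^\top\hat\Gamma\{h(x')-\bar h\}\big)\,\Big|\,\mathcal U\Big]-1.
$$
On a $\mathcal U$-measurable event that holds w.h.p., the exponent is bounded. By (S7), the divergence is $o_p(1)$, uniformly in $|t|\le t_0$.

Given $\mathcal U$, the approximating Gaussian experiment has a sufficient statistic with law $N(t\sqrt{\hat{\mathcal I}},1)$. By (S9), the mixture experiment can therefore be simulated from one observation $N(t\sqrt{\mathcal I},1)$, with total variation error $O(t_0\nu)+o(1)$.

For any estimator, put $\tilde t=\sqrt N(\tilde{\mathcal V}-\mathcal V)/(\sigma\mathcal I)$. By (S8),
$$
\sqrt{N-D}\,(\tilde{\mathcal V}-\mathcal V_{P_{x,t}})/\sigma=\sqrt{\mathcal I}\,(\tilde t-t)+O(t_0\nu)+o_p(1),
$$
and the remainders do not depend on the estimator.

Let $\mathcal R(t_0)$ be the minimax risk under $\ell$ for estimating $\mu\in[-t_0,t_0]$ from $N(\mu,1)$. Since $\mathcal I\ge1$, the maximal risk over $\mathcal N_\epsilon$ is at least $\mathcal R(t_0)-O(t_0\nu)-o(1)$. Let $N\to\infty$, then $\nu\downarrow0$, and finally $t_0\to\infty$. The classical limit $\mathcal R(t_0)\uparrow\mathbb E\ell(|\zeta|)$ completes the proof. ∎

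**Proof of Theorem 2(ii).** Assumption 2 implies $\tau\le c_0$. Fix $\tau'\in(0,1)$ and put $N'=\lceil D/\tau'\rceil$, so that $N'/N\to\tau/\tau'>1$. Enlarge the experiment to size $N'$, by adding independent transitions in case (a) and by Lemma S3 in case (b).

Assumption 2 holds with $N'$ and $\tau'$, and the neighborhood for $N'$ lies inside the original one. Also $(N'-D)/N\to\tau(1/\tau'-1)$. Apply part (i) with losses increasing to an indicator. The limit inferior of the quantity in (ii) is then at least
$$
\Pr\big\{|\zeta|>c\sqrt{\tau(1/\tau'-1)}\big\}.
$$
Let $\tau'\uparrow1$. ∎

## S3 Proof for Section 4.3

**Proof of Theorem 3.** Use the notation of Lemma S1. The residuals $\hat e_i=R_i-\hat\beta^\top\Psi_i$ satisfy
$$
\hat e_i=\sigma\{\xi_i-(B_i-C\eta_i)^\top b\},\qquad \Lambda b=(I-W^\top F^\top)^{-1}W^\top\mathbf e,
$$
and $\hat e$ is orthogonal to the columns of $\Phi$. Let $\Pi$ project on the orthogonal complement of these columns, and let $\mathsf E$ have rows $\eta_i^\top$. Then
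$$
\hat e=\sigma\Pi\mathsf Ey^*,\qquad y^*=\mathbf e+C^\top b=(I-F^\top W^\top)^{-1}\mathbf e.
$$
Lemma S4 applied to $F^\top$ and $W^\top$ gives $\|y^*\|^2\to(1-\kappa)/(1-\tau)$ in probability. Given $\Phi$, the matrix $\Pi\mathsf E$ is independent of $W$. Hence
$$
\|\hat e\|^2/(N\sigma^2)\xrightarrow{p}(1-\kappa)^2/(1-\tau),\qquad \|\hat\omega\|^2/N\xrightarrow{p}1/(1-\tau).
$$

An orthogonal map of $\mathbb R^N$ that fixes the vector $\mathbf 1$ preserves the law of $(\Phi,\mathsf E)$, and rotates $\hat\omega$ and $\hat e$ together. It follows that $\max_i\hat\omega_i^2=O_p(\log N)$. It also follows that, given $\hat\omega$, the direction of $\hat e$ is uniform in $\{\mathbf 1,\hat\omega\}^\perp$.

Represent this direction by $\mathsf g-\mathsf g'$, where $\mathsf g\sim N(0,I_N)$ and $\mathsf g'$ is its projection on $\operatorname{span}(\mathbf 1,\hat\omega)$. Then $\|\mathsf g'\|=O_p(1)$, and Chebyshev's inequality gives $\sum_i\hat\omega_i^2\mathsf g_i^2=\{1+o_p(1)\}\|\hat\omega\|^2$. Therefore
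$$
\frac{\hat\sigma^2}{\sigma^2}=\{1+o_p(1)\}\frac{\|\hat\omega\|^2\|\hat e\|^2}{N^2\sigma^2}\xrightarrow{p}\frac{(1-\kappa)^2}{(1-\tau)^2}.
$$
Combine this with Theorem 1. ∎

## S4 Proofs for Section 4.4

**Proof of Proposition 1.** Since $GG^\top=I-MM^\top$,
$$
(I-zM)(I-zM)^*-(1-|z|^2)GG^\top=(M-\bar zI)(M-\bar zI)^*\succeq0.
$$
Thus $\|C(z)\|^2\le|z|^2/(1-|z|^2)$. The bound on $D$ follows because $C$ has rank at most $d$. ∎

**Proof of Corollary 1.** Under both policies, every state has law $N(0,I)$. This gives the ratio function and $\sigma^2=1$.

Decompose $L^2$ by Hermite degree in $s$. In degree $k\ge1$, $\mathcal P^\pi$ acts on the two action components as $\operatorname{diag}(\rho^k,0)$, so $(1-\gamma)(I-\gamma\mathcal P^\pi)^{-1}$ has norm at most one. In degree zero, the latter operator is $\left(\begin{smallmatrix}1&0\\ \gamma&1-\gamma\end{smallmatrix}\right)$. Its squared norm lies in $[1,2]$ and equals $\chi$.

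Assumption 2 follows from Proposition 1, so it remains to bound $\hat\Gamma-I$. W.h.p. there are $N+O(\sqrt{N\log N})$ treated transitions, and no run of consecutive treatments is longer than $k=\lceil3\log_2N\rceil$. Condition on such actions. Under any $P\in\mathcal N_{\epsilon_0}$, the runs are independent and start from $N(0,I)$.

Within a run, the second moments obey $\Gamma_{j+1}=M_P\Gamma_jM_P^\top+GG^\top$, where $\|M\|\le1$ and $\|M_P-M\|\le\sqrt{K/N}$. Since $k\sqrt{K/N}\to0$, this gives $\|\Gamma_j-I\|=O(k\sqrt{K/N})$.

For unit $u$, the Gaussian vector $(u^\top B_i)_i$ has covariance norm $O(k)$. Gaussian concentration of its length and a union bound over a $1/4$-net show that $\hat\Gamma$ is w.h.p. within $O(\sqrt{kK/N})$ of its conditional mean. We can therefore take $\delta_N$ to be a constant multiple of $\sqrt{K/N}\log N$. ∎

## S5 Technical Lemma

The condition $\|F\|_F<1$ below corresponds to the spectral boundary for deformed i.i.d. matrices (Bordenave and Capitaine, 2016). We use the following form of Theorem 2.1 of Bandeira, Boedihardjo and van Handel (2023).

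> Let $X=A_0+\sum_jg_jA_j$, with self-adjoint $p\times p$ matrices $A_j$ and independent standard normal $g_j$. Let $X_{\rm free}=A_0\otimes1+\sum_jA_j\otimes s_j$ for a free semicircular family $(s_j)$. Put $\varsigma^2=\|\sum_{j\ge1}A_j^2\|$, and let $\upsilon^2$ be the norm of the covariance matrix of the entries of $X$. With probability at least $1-e^{-t^2}$, every eigenvalue of $X$ is within $c\{(\upsilon\varsigma)^{1/2}(\log p)^{3/4}+\upsilon t\}$ of the spectrum of $X_{\rm free}$, where $c$ is universal.

**Lemma S4.** *Let $F$ be a deterministic $K\times K$ matrix with $\|F\|^2\le c_1/K$ and $\vartheta:=\|F\|_F\le c_2<1$. Let $W$ be a standard Gaussian $K\times K$ matrix, and let $K\to\infty$. Then $\|(I-FW)^{-1}\|$ is w.h.p. bounded by a constant depending only on $c_1,c_2$. For deterministic unit $u,v$, the vector $y=(I-FW)^{-1}v$ satisfies*
$$
\|y\|^2=\frac1{1-\vartheta^2}+o_p(1),\qquad u^\top y=u^\top v+o_p(1),\qquad \sqrt{1-\vartheta^2}\,u^\top Wy\xrightarrow{d}N(0,1).
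$$

*Proof.* Realize the semicircular variables on Fock space as $s_{jk}=a_{jk}+a_{jk}^*$, where $a_{jk}^*a_{j'k'}=\mathbb 1\{(j,k)=(j',k')\}$. With $E_{jk}$ the matrix units, the free version of $I-FW$ is $I-\mathcal L_+-\mathcal L_-$, where
$$
\mathcal L_+=\sum_{j,k}FE_{jk}\otimes a_{jk},\qquad \mathcal L_-=\sum_{j,k}FE_{jk}\otimes a_{jk}^*.
$$
Direct multiplication gives
$$
\mathcal L_+^*\mathcal L_+=\vartheta^2I,\qquad \mathcal L_-(A\otimes1)\mathcal L_-^*=\operatorname{tr}(A)FF^\top\otimes1,\qquad \mathcal L_-\mathcal L_+=FF^\top\otimes1.
$$
Thus $\|\mathcal L_+\|=\vartheta$ and $\|\mathcal L_-^j\|^2\le c_1\vartheta^{2j-2}$, so $I-\mathcal L_+$ and $I-\mathcal L_-$ have uniformly bounded inverses. For large $K$, so does
$$
I-\mathcal L_+-\mathcal L_-=(I-\mathcal L_-)(I-\mathcal L_+)-FF^\top\otimes1.
$$
Apply the quoted theorem to the self-adjoint dilation of $I-FW$, with $\varsigma^2\le c_1$, $\upsilon^2\le2c_1/K$ and $t=\log K$. This proves the first claim.

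For the remaining claims we use the Arnoldi process. Put $m=\lceil\log^2K\rceil$, $q_1=v$ and $w_j=Wq_j$. Let $\Pi_j$ project on $\operatorname{span}(q_1,\dots,q_j)$, and let $q_{j+1}$ be the normalization of $(I-\Pi_j)Fw_j$. If this vector vanishes, choose a unit vector orthogonal to $q_1,\dots,q_j$ by a fixed rule. Each $q_j$ depends only on $w_1,\dots,w_{j-1}$ and is orthogonal to the earlier $q$'s. Hence $w_1,\dots,w_m$ are independent $N(0,I)$ vectors.

Put $r_j=Fw_j-\vartheta q_{j+1}$. Then
$$
\mathbb E\|r_j\|\le2\,\mathbb E\|\Pi_jFw_j\|+\mathbb E\big|\|Fw_j\|-\vartheta\big|\le4\sqrt j\,\|F\|,
$$
where we used $\operatorname{Var}\|Fw_j\|^2\le2\vartheta^2\|F\|^2$. So $\delta:=\sum_{j\le m}\|r_j\|=O_p(m^{3/2}K^{-1/2})$.

On $\operatorname{span}(q_1,\dots,q_m)$, the map $FW$ is within $\delta$ of the map $q_j\mapsto\vartheta q_{j+1}$. By induction, for $j\le m$, the vector $(FW)^jv$ lies in $\operatorname{span}(q_1,\dots,q_{j+1})$ and
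$$
\|(FW)^jv-\vartheta^jq_{j+1}\|\le(\vartheta+\delta)^j-\vartheta^j.
$$
Since $y=\sum_{j<m}(FW)^jv+(I-FW)^{-1}(FW)^mv$, we obtain
$$
y=\sum_{j=1}^m\vartheta^{j-1}q_j+y'+y'',
$$
where $y'\in\operatorname{span}(q_1,\dots,q_m)$, $\|y'\|=O_p(\delta)$ and $\|y''\|=o_p(1/K)$.

This gives the claim for $\|y\|^2$. The claim for $u^\top y$ follows from
$$
\mathbb E|\vartheta u^\top q_{j+1}|=\mathbb E|u^\top Fw_j-u^\top r_j|\le5\sqrt j\,\|F\|.
$$
Finally,
$$
u^\top Wy=\sum_{j=1}^m\vartheta^{j-1}u^\top w_j+O_p(\sqrt m\,\delta)+o_p(1).
$$
The sum is centered normal with variance $(1-\vartheta^{2m})/(1-\vartheta^2)$, and $\sqrt m\,\delta=o_p(1)$. ∎
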